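\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Trained Switching Probabilities Beat the True Ones in Interacting Multiple Model Particle Filtering of Rare Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that training a particle filter on its own estimation error can improve on running it with the true model by an unbounded factor. We study the interacting multiple model particle filter with $n$ particles per regime, for $n$ above a model-dependent constant. The loss is the mean squared error of the regime indicator. Switches are Markov with probability of order $\eps\to0$, densities are bounded above and below, the regimes are distinguishable, and in some regime the observations depend on the state. The Bayes risk is then of order $\eps\log(1/\eps)$. With the true switching probabilities and $n$ fixed, the filter has risk of order $\eps^{\alpha_n}$, where $1-\alpha_n\sim\kappa/n$ for an explicit $\kappa>0$. It matches the Bayes risk only beyond a sharp threshold of $\kappa\log(1/\eps)/\log\log(1/\eps)$ particles. With optimal switching probabilities, a fixed $n$ comes within a factor $1+\Theta(1/n)$ of the Bayes risk. We determine this factor exactly, and the powers of $\eps$ that the optimal probabilities must follow. Finally, in a polynomial neighbourhood of the truth, the long-run mean of the gradient estimator of Brady et al.\ leads to this optimum.
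\end{abstract}
\end{frontmatter}

\section{Introduction}
Many systems keep one mode of behaviour for a long time and then change abruptly. A filter for such a system must react quickly to a real change while raising few false alarms. The bootstrap particle filter \cite{MI} does this poorly, because a regime that has been unlikely for some time holds no particles. The interacting multiple model particle filter (IMMPF) \cite{BD,BB} therefore keeps a fixed number of particles in every regime.

Differentiable particle filters \cite{JRB,KHL} fit their models by gradient descent on the error of the filter itself. One argument for doing so, supported experimentally in \cite{JRB}, is that the best model for an approximate filter need not be the model that generated the data. Wainwright \cite{Wa} established a benefit of this kind for variational inference in graphical models. Brady, Luo, Wang, Elvira and Li \cite{Brady} made the IMMPF differentiable, so that its switching probabilities can be trained. They call the result the DIMMPF, and use the IMMPF with the true model as an oracle benchmark. Their analysis lets the number of particles tend to infinity, and in that limit the true model cannot be improved upon. It leaves open what training achieves with a fixed number of particles.

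The standard time-uniform error bounds \cite{DM,Kantas} do not answer this question. Their constants deteriorate as the switching probability $\eps$ decreases, while the risk to be approximated tends to zero. For exact filters much more is known. The Bayes risk of a slowly switching chain with conditionally independent observations is of order $\eps\log(1/\eps)$, with a known constant \cite{KZ,Go}. Detection of a single change in a hidden Markov model from exact likelihoods is treated in \cite{FT}. For a CUSUM test with mismatched increments, performance is governed by the product of a drift and a Cram\'er root; see \cite{CM}. The same product appears below. In the IMMPF, however, the increments come from particle systems that exchange particles at rates depending on the very parameters being trained.

We consider Markov switching between distinguishable regimes whose densities are bounded above and below, at least one of which has observations that depend on the state. The loss is the squared error of the regime indicator, and the number $n$ of particles per regime exceeds a constant independent of $\eps$. Our contributions are as follows.
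\begin{itemize}
\item We show that the oracle IMMPF misses the Bayes risk by a power of $\eps$ for fixed $n$, and we find the sharp particle number at which this stops.
\item We compute the smallest asymptotic risk over all switching matrices. It is $1+\Theta(1/n)$ times the Bayes risk, and every matrix that attains it underestimates some switching probabilities by a power of $\eps$.
\item We prove that descent along the long-run mean of the DIMMPF gradient reaches this optimum from any matrix within a small power of $\eps$ of the truth.
\item We show that no switching matrix gives the bootstrap filter the Bayes order with a fixed number of particles.
\end{itemize}
The main tool is a monotonicity property of the power means of a particle likelihood estimate, uniform in the time horizon and in $n$ (Lemma~\ref{lem:key}).

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:background} recalls the algorithms. Section~\ref{sec:results} contains the results and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

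\section{Problem Statement}\label{sec:problem}
The regime $k_t\in\{1,\dots,d\}$, $d\ge2$, is a stationary Markov chain with transition probabilities $p^\eps_{ij}=\eps q_{ij}$ for $i\ne j$. The numbers $q_{ij}>0$ are fixed, so the stationary law $\mu$ does not depend on $\eps$. Given the regimes, the state and the observations follow
\[
x_t\sim M_{k_t}(\cdot\mid x_{t-1}),\qquad y_t\sim G_{k_t}(\cdot\mid x_t),\qquad t\ge1,
\]
from any initial law. We write $\E_{i,x}$ for expectation when the regime is frozen at $i$ and $x_0=x$. Throughout, $\ell=\log(1/\eps)$.

\begin{assumption}\label{as:1}
The kernels $M_k$ and $G_k$ have densities with respect to fixed probability measures. These densities take values in $[1/B,B]$ for some $B>1$.
\end{assumption}
\begin{assumption}\label{as:2}
The stationary laws of $(y_t)$ under the $d$ frozen regimes are pairwise distinct.
\end{assumption}
\begin{assumption}\label{as:3}
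For at least one $i$, $G_i(y\mid x)$ is not almost everywhere equal to a function of $y$ alone.
\end{assumption}

A filter reports a probability vector $w_t$ on the regimes. With $e_k$ the $k$th unit vector, its loss and risk are
\[
L_t=\|w_t-e_{k_t}\|_2^2,\qquad R=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E L_t .
\]
The exact filter has the smallest risk, which we denote by $R_*$.

\medskip\noindent\textbf{Problem analysis.}
Suppose that a filter assumes a switching probability $p_{ij}$. In regime $i$ its odds on $j$ rest near $p_{ij}$, so detecting a switch takes a time proportional to $\log(1/p_{ij})$. Exact likelihood ratios are martingales, and false alarms then occur at a rate of order $p_{ij}$. A ratio of two unbiased likelihood estimates is biased upwards. We shall see that this changes the rate to $p_{ij}^{\alpha}$ with $\alpha\le1$. When $\alpha<1$, lowering $p_{ij}$ removes a polynomial excess of false alarms at the price of a constant factor in the delay.

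\section{Background}\label{sec:background}
\subsection{The interacting multiple model particle filter}
Let $|\gamma|$ denote the mass of a finite measure $\gamma\neq0$. One particle filter step in regime $k$ is the random map
\[
\mathsf S^k_y\gamma=\frac{|\gamma|}{n}\sum_{b=1}^nG_k(y\mid x^b)\,\delta_{x^b},\qquad x^1,\dots,x^n\ \text{i.i.d. from }\ \gamma M_k/|\gamma| .
\]
For $n=\infty$ we replace the right-hand side by its mean. Let $p$ be a stochastic matrix with positive entries, not necessarily $p^\eps$. The IMMPF with multinomial resampling \cite{BB,Brady} is the recursion
\begin{equation}\label{eq:immpf}
\gamma_t^j=\mathsf S^j_{y_t}\Big(\sum_ip_{ij}\gamma_{t-1}^i\Big),\qquad w_t(j)=\frac{|\gamma^j_t|}{\sum_k|\gamma^k_t|},
\end{equation}
where the regimes are sampled independently given the past. The initial particles and their positive weights are independent of the signal and of $p$. For $n=\infty$ we start from the exact initial law. We write $R_n(p)$ for the risk, so that $R_n(p)\ge R_*=R_\infty(p^\eps)$.

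Without interaction, regime $k$ gives the usual unbiased estimate
\[
\hat Z^k_T(\gamma)=|\mathsf S^k_{y_T}\cdots\mathsf S^k_{y_1}\gamma|
\]
of its likelihood $Z_T^k(\gamma)$. For fixed $T$ its relative variance is asymptotically $V_T^k/n$ \cite{DM}. Here $V^k_T=\sum_{t\le T}v_t$, and $v_t$ is the $\chi^2$ divergence of the law of $x_t$ given $y_{1:T}$ from its law given $y_{1:t-1}$, both computed in regime $k$.

\subsection{The DIMMPF gradient}
Index all $dn$ particles by $b$, and let $k^b$ be the regime of particle $b$. Let $\pi^k_t$ be the density from which \eqref{eq:immpf} draws the particles of regime $k$. The unnormalised weights satisfy
\begin{equation}\label{eq:dimmpf}
W^b_t=\frac{G_{k^b}(y_t\mid x^b_t)}{n\,\pi_t^{k^b}(x^b_t)}\sum_{b'}W^{b'}_{t-1}\,p_{k^{b'}k^b}\,M_{k^b}(x^b_t\mid x^{b'}_{t-1}).
\end{equation}
For the switching parameters of a Markov model, the stop-gradient rule of \cite{Brady} differentiates \eqref{eq:dimmpf} with the particle locations and the densities $\pi^k_t$ held fixed; see also \cite{PDS,SW}. We use the parameters $\theta_{ij}=\log p_{ij}$, $i\ne j$, and denote the resulting derivative of $L_t$ by $g_{ij,t}$. Computing it requires the true regime as a training label. It is designed to approximate the derivative for the exact filter, so its relation to $R_n$ at fixed $n$ has to be established separately.

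\section{Training with a Fixed Number of Particles}\label{sec:results}
Constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line. They depend only on $B$, $d$, $(q_{ij})$ and the kernels $M_k,G_k$, and so do a small constant $\eta>0$ and a large integer $n_0$. All statements concern sufficiently small $\eps$. Every $o(\cdot)$ refers to $\eps\to0$, and is uniform in $n_0\le n\le\infty$ and in the matrices considered.

\subsection{Two exponents}
Let the estimates $\hat Z^k_T$ be independent given the data. For $i\ne j$ and $0\le a\le1$, define
\begin{gather*}
I^n_{ij}=\lim_T\frac1T\E_{i,x}\log\frac{\hat Z^i_T}{\hat Z^j_T},\qquad
\Lambda^n_{ij}(a)=\lim_T\frac1T\log\E_{i,x}\Big[\Big(\frac{\hat Z^j_T}{\hat Z^i_T}\Big)^a\Big],
\end{gather*}
and let $\sigma^2_{k|j}=\lim_T T^{-1}\E_{j,x}V^k_T$. The number $I_{ij}=I^\infty_{ij}$ is the Kullback--Leibler rate between the two regimes.

\begin{theorem}\label{th:exponents}
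Under Assumptions~\ref{as:1} and~\ref{as:2}, for $n_0\le n\le\infty$, these limits exist and do not depend on the initial conditions. We have $I^n_{ij}\ge c$, and $\Lambda^n_{ij}$ has exactly one zero $\alpha_{ij}=\alpha^n_{ij}$ in $(0,1]$. Moreover,
\begin{equation}\label{eq:expansions}
\alpha_{ij}=1-\frac{\sigma^2_{i|j}}{nI_{ji}}+O(n^{-5/4}),\qquad
I^n_{ji}=I_{ji}+\frac{\sigma^2_{i|j}-\sigma^2_{j|j}}{2n}+O(n^{-5/4}).
\end{equation}
If $i$ is as in Assumption~\ref{as:3}, then $\sigma^2_{i|j}>0$ for every $j$.
\end{theorem}
\begin{proof}See \ref{app:exponents}.\end{proof}

\subsection{The risk of the IMMPF}
Define a neighbourhood of the true matrix, a delay term and a false alarm term by
\begin{gather*}
\mathcal B=\{p:\ \eps^{1+\eta}\le p_{ij}\le\eps^{1-\eta}\text{ for all }i\ne j\},\\
D_n(p)=2\eps\sum_{i\ne j}\mu_iq_{ij}\frac{\log(1/p_{ij})}{I^n_{ji}},\qquad F_n(p)=\sum_{i\ne j}p_{ij}^{\alpha_{ij}}.
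\end{gather*}

\begin{theorem}\label{th:risk}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $n_0\le n\le\infty$. Every positive stochastic matrix $p$ satisfies $R_n(p)\ge cF_n(p)$. Every $p\in\mathcal B$ satisfies
\[
(1-o(1))D_n(p)\le R_n(p)\le(1+o(1))D_n(p)+CF_n(p).
\]
\end{theorem}
\begin{proof}See \ref{app:risk}.\end{proof}

Taking $n=\infty$ gives
\begin{equation}\label{eq:bayes}
R_*=(2+o(1))\,\eps\ell\sum_{i\ne j}\frac{\mu_iq_{ij}}{I_{ji}},
\end{equation}
which is the analogue of \cite{KZ,Go} for regimes with hidden states. Our main result compares the true and the optimal matrix at finite $n$. Put
\[
\alpha_n=\min_{i\ne j}\alpha^n_{ij},\qquad \kappa=\max_{i\ne j}\frac{\sigma^2_{i|j}}{I_{ji}}.
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and $n_0\le n<\infty$. Then $\kappa>0$ and $\alpha_n=1-\kappa/n+O(n^{-5/4})<1$.
\begin{enumerate}
\item[(a)] \emph{True matrix.} For fixed $n$, we have $R_n(p^\eps)\asymp\eps^{\alpha_n}$ as $\eps\to0$. If $n$ depends on $\eps$, then
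\[
\frac{R_n(p^\eps)}{R_*}\to
\begin{cases}1&\text{if }\ \liminf\, (n\log\ell)/\ell>\kappa,\\ \infty&\text{if }\ \limsup\, (n\log\ell)/\ell<\kappa.\end{cases}
\]
\item[(b)] \emph{Optimal matrix.} The infimum over all positive stochastic matrices is
\begin{equation}\label{eq:optimum}
\inf_pR_n(p)=(2+o(1))\,\eps\ell\sum_{i\ne j}\frac{\mu_iq_{ij}}{\alpha_{ij}I^n_{ji}},
\end{equation}
where $\alpha_{ij}I^n_{ji}=I_{ji}-(\sigma^2_{i|j}+\sigma^2_{j|j})/(2n)+O(n^{-5/4})$. In particular,
\[
\lim_{\eps\to0}\ \inf_pR_n(p)/R_*=1+\Theta(1/n).
\]
\item[(c)] \emph{Optimal exponents.} The choice $p_{ij}=\eps^{1/\alpha_{ij}}$ attains \eqref{eq:optimum}. Every family of matrices that attains it has $p_{ij}=\eps^{1/\alpha_{ij}+o(1)}$ for all $i\ne j$.
\end{enumerate}
\end{theorem}
\begin{proof}See \ref{app:risk}.\end{proof}

By Theorem~\ref{th:risk}, any matrix whose entries are within constant factors of the true ones also has risk of order $\eps^{\alpha_n}$ for fixed $n$. Estimating the switching rates accurately therefore does not avoid the loss in (a).

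\subsection{The DIMMPF gradient finds the optimum}
Let $\bar g_{ij}(p)$ be any limit point of $T^{-1}\sum_{t\le T}\E g_{ij,t}$ as $T\to\infty$.

\begin{theorem}\label{th:gradient}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there are constants $0<c\le1\le C$ and a function $\chi$ with $\eps\le\chi(\eps)=o(\eps\ell)$ such that, for $n_0\le n<\infty$, $p\in\mathcal B$ and $i\ne j$,
\begin{equation}\label{eq:gradient}
c\,p_{ij}^{\alpha_{ij}}-\chi(\eps)\ \le\ \bar g_{ij}(p)\ \le\ C\,p_{ij}^{\alpha_{ij}}-c\,\eps .
\end{equation}
Consequently, any solution of $\dot\theta=-\bar g$ started in $\mathcal B$ enters the set
\[
\mathcal T=\big\{p:\ c\eps/(2C)\le p_{ij}^{\alpha_{ij}}\le2\chi(\eps)/c\ \text{ for all }i\ne j\big\}
\]
in finite time and stays there. The matrices in $\mathcal T$ attain \eqref{eq:optimum}.
\end{theorem}
\begin{proof}See \ref{app:gradient}.\end{proof}

Under Assumption~\ref{as:3} and for fixed $n$, descent started at the true matrix therefore moves away from it, and reduces the risk by a factor of order $\eps^{\alpha_n-1}/\ell\to\infty$.

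\subsection{Comparison with the bootstrap filter}
\begin{proposition}\label{pr:bootstrap}
Under Assumption~\ref{as:1}, run the bootstrap filter on $(k_t,x_t)$ with $N$ particles and multinomial resampling at every step. There is $c_N>0$ such that its risk is at least $c_N\sqrt\eps$ for every switching matrix, and at least $c_N$ for $p^\eps$.
\end{proposition}
\begin{proof}
Suppose $k_t=k_{t+1}=i$. Either $L_t\ge1/4$ or $w_t(i)\ge1/2$. In the second case, the first new particle lies in regime $j$ with probability at least $p_{ij}/2$, and its weight is at least $1/(NB^2)$. Hence $R\ge c_N\max_{i\ne j}p_{ij}$.

We may now assume that $R$ and $\bar p=\max(\eps,\max_{i\neq j}p_{ij})$ are small. Put $m=\lfloor1/\bar p\rfloor$, and suppose that $k_t=i$ and $w_t(i)\ge1/2$. Whatever the future data, all particles lie in regime $i$ at times $t+1,\dots,t+m$ with probability at least $2^{-N}(1-d\bar p)^{Nm}\ge c_N$. Meanwhile $k_{t+m}\ne i$ with probability at least $c\eps m$. The event $w_t(k_t)\ge1/2$ has long-run frequency at least $1-4R$, so $R\ge c_N\eps/\bar p$. The two bounds give both claims.
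\end{proof}

Table~\ref{tab} collects the orders. Only the combination used by the DIMMPF reaches the Bayes order.

\begin{table}[h]\centering
\caption{Risk for a fixed, sufficiently large number of particles, under Assumptions~\ref{as:1}--\ref{as:3}. The Bayes risk is of order $\eps\log(1/\eps)$.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
&True matrix&Optimal matrix\\\hline
Bootstrap filter&$\asymp1$&$\gtrsim\sqrt\eps$\\
IMMPF&$\asymp\eps^{\alpha_n}$, \ $\alpha_n<1$&$\asymp\eps\log(1/\eps)$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}
With rare switches and a fixed number of particles, the true switching probabilities are the wrong ones to give the IMMPF. The optimal ones compensate for noise in the likelihood estimates, and the mean DIMMPF gradient finds them. Probabilities trained in this way should not be read as estimates of the true rates. They also depend on $n$, which matters when a filter is trained and tested with different particle numbers. The effect is governed by $\kappa/n$, so it is largest when the likelihood estimates are noisy relative to the separation between regimes.

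The results are asymptotic in $\eps$ and concern the regime indicator. We claim no unbounded gain for the continuous state. Assumption~\ref{as:1} excludes the Gaussian examples of \cite{Brady}, and we have not treated their non-Markov switching laws. Theorem~\ref{th:gradient} describes the mean gradient on $\mathcal B$, and does not analyse the noise of stochastic gradient descent.

\appendix
\section{Proof of Theorem~\ref{th:exponents}}\label{app:exponents}
We use two standard consequences of Assumption~\ref{as:1} for a frozen regime; see \cite[Chapters 4 and 7]{DM} and \cite[Section 3.2.2]{Kantas}. Both are uniform in the data and the initial law.
\begin{enumerate}
\item[(S1)] The exact filter, and the normalised backward likelihood recursion, forget their starting values up to an error $C\varrho^t$ after $t$ steps.
\item[(S2)] At every time, the particle estimate of the filtering mean of a function bounded by one has mean squared error at most $C/n$.
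\end{enumerate}

Fix a regime and data $y_{1:T}$. Averaging over the particles only, define the power means
\[
Z^{[a]}(\gamma)=\big(\E\hat Z_T(\gamma)^a\big)^{1/a}\quad(0<|a|\le1),\qquad Z^{[0]}(\gamma)=\exp\E\log\hat Z_T(\gamma).
\]

\begin{lemma}\label{lem:key}
For $n\ge n_0$, uniformly in $T$, the data, $|a|\le1$ and finite measures $\gamma\ne0$ and $\nu$,
\begin{gather}
1+c\frac{|\nu|}{|\gamma|}\le\frac{Z^{[a]}(\gamma+\nu)}{Z^{[a]}(\gamma)}\le1+C\frac{|\nu|}{|\gamma|},\label{eq:monotone}\\
\log Z^{[a]}(\gamma)=\log Z_T(\gamma)+\frac{a-1}{2n}V_T+O(1+Tn^{-5/4}).\label{eq:lognormal}
\end{gather}
\end{lemma}
Equation \eqref{eq:lognormal} is a long-horizon moment counterpart of the lognormal limit in \cite{BDD}. Growth rates of second moments were studied in \cite{WL}.

\begin{proof}
It suffices to treat $a\ne0$. Let $h_t(x)$ be the likelihood of $y_{t+1:T}$ given $x_t=x$, and let $f_t=G(y_t\mid\cdot)h_t$. Then $\sup h_t\le B^2\inf h_t$ and $Z_T(\gamma)=\gamma(h_0)$. This settles $n=\infty$, so let $n$ be finite. Let $\gamma_t$ be the particle filter and $m_t=\gamma_t/|\gamma_t|$.

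\emph{Short blocks.} Write
\[
Y_{s,t}=\frac{\gamma_t(h_t)}{\gamma_s(h_s)}=\prod_{r=s+1}^t(1+\xi_r),\qquad 1+\xi_r=\frac1n\sum_b\frac{f_r(x_r^b)}{m_{r-1}M(f_r)} .
\]
Given the past, the terms of the last sum are i.i.d., have mean one and lie in $[B^{-4},B^4]$. Hence, conditionally, $\E\xi_r^4\le C/n^2$ and $\E(1+\xi_r)^q\le e^{C_q/n}$ for each real $q$. If $t-s\le L\le n$, Burkholder's inequality gives $\|Y_{s,t}-1\|_4\le C\sqrt{L/n}$. Taylor's formula and H\"older's inequality now give
\begin{equation}\label{eq:block}
\begin{gathered}
\E|Y_{s,t}^a-1|\le C|a|\sqrt{L/n},\\
\E Y_{s,t}^a=1+\tfrac12a(a-1)\operatorname{Var}Y_{s,t}+O\big(|a|(L/n)^{3/2}\big).
\end{gathered}
\end{equation}

\emph{Forgetting.} For $L=\lceil C\log n\rceil$, the laws of $m_{s+L}$ from any two values of $m_s$ are within $1/2$ in total variation. This is due to \cite{KLSV}, and we recall the argument. By (S1) and (S2), after $C\log n$ steps two independent systems satisfy $\E\|m_tM-m_t'M\|^2_{L^2}\le C/n$. With probability at least $1/2$, these two densities therefore have squared Hellinger distance at most $C/n$. Their $n$-fold products then have affinity at least $c$, so the next generations can be coupled to agree with probability at least $c$. Repeating this a bounded number of times proves the claim.

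\emph{Oscillation.} Put $\Psi_s(m)=\E[Y_{s,T}^a\mid m_s=m]$ and $o_s=\sup\Psi_s/\inf\Psi_s-1$. Take $t=\min(s+L,T)$, and divide $\Psi_s$ and $\Psi_t$ by $\inf\Psi_t$. By the Markov property,
\[
\Psi_s(m)=\E Y^a_{s,t}+\E[\Psi_t(m_t)-1]+\E[(Y_{s,t}^a-1)(\Psi_t(m_t)-1)] .
\]
The three terms have oscillations at most $C|a|L/n$, $o_t/2$ and $Co_t\sqrt{L/n}$. Also $\Psi_s\ge\E Y^a_{s,t}\ge1-CL/n$. For large $n$ this gives $o_s\le\frac34o_t+C|a|L/n$. Since $o_T=0$,
\begin{equation}\label{eq:osc}
o_s\le C|a|(\log n)/n\qquad\text{for all }s.
\end{equation}

\emph{Proof of \eqref{eq:monotone}.} Let $m^u=(1-u)\gamma/|\gamma|+u\nu/|\nu|$, and normalise so that $\inf\Psi_1=1$. The score $\Sigma=\sum_b\partial_u\log(m^uM)(x^b_1)$ is a sum of $n$ bounded, centred, independent variables, and $\partial_u\log m^uM(f_1)=\E[\xi_1\Sigma]=O(1)$. Thus
\[
\partial_u\Psi_0(m^u)=\E\big[(1+\xi_1)^a\Psi_1(m_1)\Sigma\big]-a\,\E[\xi_1\Sigma]\,\Psi_0(m^u).
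\]
Substitute $(1+\xi_1)^a\Psi_1=1+a\xi_1+O(|a|\xi_1^2+o_1)$ and $\Psi_0=1+O(|a|/n+o_1)$. The leading terms cancel, and \eqref{eq:osc} gives
\[
|\partial_u\log\Psi_0(m^u)|\le|a|\zeta_n,\qquad\zeta_n=Cn^{-1/2}\log n .
\]
Now $Z^{[a]}(\gamma)=\gamma(h_0)\Psi_0(\gamma/|\gamma|)^{1/a}$. With $\delta=|\nu|/|\gamma|$, the ratio in \eqref{eq:monotone} therefore lies between
\[
(1+B^{-2}\delta)e^{-\zeta_n\delta/(1+\delta)}\quad\text{and}\quad(1+B^2\delta)e^{\zeta_n\delta/(1+\delta)}.
\]
This proves \eqref{eq:monotone} once $\zeta_n\le B^{-2}/2$.

\emph{Proof of \eqref{eq:lognormal}.} Use blocks of length at most $L=\lfloor n^{1/3}\rfloor$. Orthogonality of martingale increments, (S1) and (S2) give
\[
\operatorname{Var}Y_{s,t}=\sum_{r=s+1}^t\E[Y_{s,r-1}^2\xi_r^2]=\frac1n\sum_{r=s+1}^t\big(v_r+O(\sqrt{L/n}+\varrho^{r-s})\big).
\]
By \eqref{eq:block} and \eqref{eq:osc},
\[
\log\Psi_s(m)-\log\Psi_t(m)=\frac{a(a-1)}{2n}\sum_{r=s+1}^tv_r+O\big(|a|(\log n)/n\big).
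\]
Sum over at most $T/L+1$ blocks and divide by $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exponents}]
\emph{Logarithmic means.} Let $H^{ik}_T(x,\gamma)=\E_{i,x}\log\hat Z^k_T(\gamma)$. By \eqref{eq:monotone}, its oscillation over probability measures $\gamma$ is bounded. Two signals can be coupled to meet at a geometric time, with equal observations from then on. Each earlier step contributes $O(1)$, so the oscillation over $x$ is bounded too. The Markov property makes $H^{ik}_T$ additive in $T$ up to $O(1)$. Hence
\begin{equation}\label{eq:H}
H^{ik}_T(x,\gamma)=\log|\gamma|+T\lambda_{ik}+O(1)
\end{equation}
for some $\lambda_{ik}=\lambda^n_{ik}$, and $I^n_{ij}=\lambda_{ii}-\lambda_{ij}$. In particular, the Doob martingale of $\log\hat Z_T^k$ has bounded increments.

By (S1), changing one observation changes $V^k_T$ by $O(1)$, and $v_t$ is within $C(\varrho^t+\varrho^{T-t})$ of a stationary function of the observations. Thus $\sigma^2_{k|j}$ exists. The same coupling shows that the Doob martingale of $V_T^k$ has bounded increments. For $X=\log\hat Z^k_T$ or $X=V^k_T$, Hoeffding's lemma gives
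\begin{equation}\label{eq:subgauss}
\log\E_{i,x}\,e^{s(X-\E_{i,x} X)}\le Cs^2T\qquad(s\in\mathbb R).
\end{equation}

\emph{Power means.} For $0<a\le1$ put
\[
A_T(x,\gamma,\gamma')=\E_{i,x}\Big[\Big(\frac{\hat Z^j_T(\gamma')}{\hat Z^i_T(\gamma)}\Big)^a\Big]=\E_{i,x}\Big[\Big(\frac{Z^{j,[a]}(\gamma')}{Z^{i,[-a]}(\gamma)}\Big)^a\Big].
\]
By \eqref{eq:monotone} and Assumption~\ref{as:1}, its values at different $x$ and different probability measures are comparable. The Markov property makes it multiplicative in $T$ up to constants. Therefore $\Lambda^n_{ij}$ exists and
\begin{equation}\label{eq:A}
A_T(x,\gamma,\gamma')\asymp e^{T\Lambda^n_{ij}(a)}\big(|\gamma'|/|\gamma|\big)^a .
\end{equation}
The function $\Lambda^n_{ij}$ is convex and Lipschitz, and it vanishes at zero.

\emph{The zero.} The stationary observation laws are ergodic and distinct, hence mutually singular. The laws started from $x$ are equivalent to them. For $n=\infty$ and $0<a<1$, the Hellinger integral $A_T(x,\delta_x,\delta_x)$ therefore tends to zero, and \eqref{eq:A} gives $\Lambda_{ij}^\infty(a)<0$. By \eqref{eq:lognormal}, $|\Lambda^n_{ij}-\Lambda^\infty_{ij}|\le C/n$. So
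\begin{equation}\label{eq:beta}
\Lambda^n_{ij}(3/4)\le-c\qquad(n\ge n_0),
\end{equation}
and Jensen's inequality gives $I^n_{ij}\ge c$. Unbiasedness and Jensen's inequality give $\Lambda^n_{ij}(1)\ge0$. By convexity there is exactly one zero in $(0,1]$.

\emph{Expansions.} Equation \eqref{eq:lognormal} at $a=0$ gives $\lambda^n_{jk}=\lambda^\infty_{jk}-\sigma^2_{k|j}/(2n)+O(n^{-5/4})$. This is the second formula in \eqref{eq:expansions}. For $a=1-s$, apply \eqref{eq:lognormal} to both regimes and change the law of the data from $i$ to $j$:
\[
\log A_T=\log\E_{j,x}\exp\Big(s\log\frac{Z^i_T}{Z^j_T}+\frac{V^i_T}n\Big)+O\big(1+Ts/n+Tn^{-5/4}\big).
\]
Jensen's inequality bounds this from below, and Cauchy--Schwarz with \eqref{eq:subgauss} bounds it from above. We obtain
\[
\Lambda^n_{ij}(1-s)=-sI_{ji}+\sigma^2_{i|j}/n+O(s^2+n^{-5/4}).
\]
Together with $\alpha_{ij}\le1$, this locates the zero as in \eqref{eq:expansions}.

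\emph{Positivity.} Consider the filter of regime $i$. Its predictive densities are at least $1/B$, so the normalised $f_t$ is within $C\sqrt{v_t}$ of a constant in $L^2$ of the reference measure. Since $G_i(y_t\mid\cdot)=f_t/M_if_{t+1}$, the variance of $G_i(y_t\mid\cdot)$ under that measure is at most $C(v_t+v_{t+1})$. The density of $y_t$ is at least $1/B$. Under Assumption~\ref{as:3}, it follows that $\E_{j,x}(v_t+v_{t+1})\ge c$.
\end{proof}

\section{Proofs of Theorems~\ref{th:risk} and~\ref{th:main}}\label{app:risk}
Put
\[
\beta=\tfrac34,\qquad T_0=\lceil A\ell\rceil,\qquad \bar p=\max\big(\eps,\max_{i\ne j}p_{ij}\big),\qquad a_{ij}=\ell^{-1}\log(1/p_{ij}).
\]
We first choose $A$ large, then $\eta\le1/100$ small, and then $n_0$ large. In particular $1/\alpha_{ij}\le1+\eta/2$. The three lemmas below assume that $\bar p$ is less than a small constant. Their expectations are conditional on the regime path and on the past at the start of the stated interval.

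When the true regime is $i$, write
\[
u_{j,t}=w_t(j)/w_t(i),\qquad U_t=\sum_{j\ne i}u_{j,t}.
\]
Then $L_t\asymp\min(U_t,1)^2$. For $p\in\mathcal B$ and $t\ge1$, every $w_t(k)$ is at least $B^{-2}\eps^{1+\eta}$, so $U_t\le\eps^{-2}$.

Fix $j\ne i$. Let $\phi_a$ and $\bar\phi_a$ be the lower and upper limits of $e^{-T\Lambda^n_{ij}(a)}A_T$ as $T\to\infty$. Both are comparable to $(|\gamma'|/|\gamma|)^a$, and are homogeneous of degree $-a$ in $\gamma$ and $a$ in $\gamma'$. By \eqref{eq:monotone}, adding a measure of relative mass $\delta$ to $\gamma'$ multiplies them by a factor in $[(1+c\delta)^a,(1+C\delta)^a]$. Adding one to $\gamma$ divides them by such a factor. By Fatou's lemma, a step without interaction multiplies the mean of $\phi_a$ by at most $e^{\Lambda^n_{ij}(a)}$, and that of $\bar\phi_a$ by at least this number.

Evaluate these functions at $(x_t,\gamma^i_t,\gamma^j_t)$, and write $\E_t$ for conditioning on the past at time $t$. In \eqref{eq:immpf}, the input to regime $i$ dominates $p_{ii}\gamma^i_t$. The inflow to regime $j$ has mass at most $(p_{ij}+\bar pU_t)|\gamma^i_t|$. While the regime is $i$, we therefore have
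\begin{equation}\label{eq:drift}
\E_t\phi_{a,t+1}\le e^{\Lambda^n_{ij}(a)}(1+C\bar p)\,\phi_{a,t}+Cp_{ij}^a+C(\bar pU_t)^a .
\end{equation}

\begin{lemma}\label{lem:settle}
Suppose that the regime is $i$ on $[0,t_1]$ and $U_0\le\eps^{-2}$. For $T_0\le t\le t_1$,
\[
\E U_t^\beta\le C\bar p^{\,\beta},\qquad\E u_{j,t}^\beta\le C\big(p_{ij}^\beta+\bar p^{\,2\beta}\big).
\]
\end{lemma}
\begin{proof}
Sum \eqref{eq:drift} over $j$ with $a=\beta$. The sum of the functions $\phi_\beta$ is comparable to $U^\beta$, so \eqref{eq:beta} absorbs the last term when $\bar p$ is small. Hence $\E U_t^\beta\le C(\varrho^tU_0^\beta+\bar p^{\,\beta})$. Substituting this in \eqref{eq:drift} gives $\E u_{j,t}^\beta\le C(\varrho^tU_0^\beta+p_{ij}^\beta+\bar p^{\,2\beta})$, with a larger $\varrho$. Choose $A$ so that $\varrho^{T_0}\le\eps^3$.
\end{proof}

\begin{lemma}[False alarms]\label{lem:alarm}
In the setting of Lemma~\ref{lem:settle}, take any $m$ consecutive times in $[T_0,t_1]$. Put $\alpha=\alpha_{ij}$ and $\Delta=m\bar p^{\,3/2}+\bar p^{\,3/4}$. There is a constant $K$ such that, summing over these times,
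\begin{align*}
\sum_t\E\min(u_{j,t},1)^2&\le C\big(mp_{ij}^\alpha+\Delta\big),\\
\sum_t\PP\big(K^{-1}\le u_{j,t}\le K\big)&\ge c\,mp_{ij}^\alpha-C\Delta .
\end{align*}
\end{lemma}
\begin{proof}
The statement does not involve later regimes, so assume also that $k_{t_1+1}=i$. Write $u=u_{j,t}$ and $U=U_t$.

\emph{Upper bound.} Let $K_1$ be a large constant and $K_1p_{ij}\le b\le1$. Put
\[
S_t=\min\big(\phi_{\alpha,t},\ b^{\alpha-\beta}\phi_{\beta,t}\big).
\]
The ratio of the two entries is comparable to $(u/b)^{\alpha-\beta}$, and $\alpha-\beta\ge1/8$. Hence, for some constant $K_0$, the first entry is the smaller if $u<b/K_0$, and the second is the smaller if $u\ge K_0b$. We claim that
\begin{equation}\label{eq:upperdrift}
\E_tS_{t+1}-S_t\le-c\,b^\alpha\one\{u\ge K_0b\}+Cp_{ij}^\alpha+C(\bar pU)^\beta .
\end{equation}
If the second entry is the smaller, then $u\ge b/K_0$. In this case \eqref{eq:drift} with $a=\beta$ gives a decrease of at least $cb^\alpha$, which absorbs the term $Cb^{\alpha-\beta}p_{ij}^\beta$ when $K_1$ is large. If the first entry is the smaller, then $u\le K_0$. When $\bar pU\le1$, use \eqref{eq:drift} with $a=\alpha$ and note that $\bar p\phi_\alpha\le C(\bar pU)^\beta$. When $\bar pU>1$, use $\E_tS_{t+1}\le\E_t\phi_{\beta,t+1}\le C(\bar pU)^\beta$. This proves \eqref{eq:upperdrift}.

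Summing over $t$ and using Lemma~\ref{lem:settle} gives
\[
\sum_t\PP(u_{j,t}\ge K_0b)\le Cb^{-\alpha}(mp_{ij}^\alpha+\Delta).
\]
Integrate against $b\,db$. The range $b<K_1p_{ij}$ contributes only $O(mp_{ij}^2)$.

\emph{Lower bound.} Now put $S_t=\min(\bar\phi_{\alpha,t},1)$, so that $S_t\le Cu^\beta$. Suppose first that $\bar p(1+U)\le\delta$ for a small constant $\delta$. Then $cu\le u_{j,t+1}\le C(u+\delta)$. For large $K$, the inequality $u>K$ forces $S_{t+1}=1$, while $u<1/K$ ensures that neither $S_t$ nor $S_{t+1}$ is truncated. The input to regime $j$ dominates $p_{jj}(\gamma^j_t+p_{ij}\gamma^i_t)$, and the inflow to regime $i$ has relative mass at most $\bar pU$. For $u<1/K$ we thus have
\[
\E_tS_{t+1}\ge\big(1-C\bar p(1+U)\big)\big(1+cp_{ij}/u\big)^\alpha S_t .
\]
Here $\bar p(1+U)S_t\le C(\bar pU)^\beta$. For any fixed $K_2$ and $u\le K_2p_{ij}$, the difference $(u+cp_{ij})^\alpha-u^\alpha$ is at least a constant times $p_{ij}^\alpha$. Therefore
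\[
\E_tS_{t+1}-S_t\ge c\,p_{ij}^\alpha\one\{u\le K_2p_{ij}\}-\one\{K^{-1}\le u\le K\}-C(\bar pU)^\beta .
\]
After enlarging $C$, this also holds when $\bar p(1+U)>\delta$, since then $\bar pU\ge\delta/2$.

If $p_{ij}\ge\bar p^{\,2}$, Lemma~\ref{lem:settle} lets us choose $K_2$ with $\PP(u\le K_2p_{ij})\ge1/2$. Summing over $t$ and using $\E S_t\le C\bar p^{\,\beta}$ proves the claim. If $p_{ij}<\bar p^{\,2}$, then $mp_{ij}^\alpha\le\Delta$ and there is nothing to prove.
\end{proof}

\begin{lemma}[Delay]\label{lem:delay}
Suppose that $a_{kl}\ge1-\eta$ for all $k\ne l$. Let the regime be $i$ on $[-T_0,0]$ and $j$ on $[1,T_0]$, with $U_{-T_0}\le\eps^{-2}$. Then
\[
\sum_{t=1}^{T_0}\E L_t\ge\frac{2\min(a_{ij},1+\eta)}{I^n_{ji}}\,\ell-o(\ell).
\]
If $a_{ij}\le1+\eta$, the two sides agree up to $o(\ell)$, and
\begin{equation}\label{eq:crossing}
c\le\sum_{t=1}^{T_0}\E[w_t(j)L_t]\le o(\ell).
\end{equation}
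\end{lemma}
\begin{proof}
Normalise so that $|\gamma^i_0|=1$. Write $z_t^k=\log|\gamma^k_t|$, $\lambda_k=\lambda_{jk}$ and $I=I^n_{ji}=\lambda_j-\lambda_i$. We may assume $T_0\ge2\ell/I$. By Lemma~\ref{lem:settle}, with probability $1-o(1)$,
\begin{equation}\label{eq:initial}
z_0^k\le-\min(a_{ik},2-2\eta)\,\ell+\ell^{2/3}\qquad(k\ne i).
\end{equation}

Follow the process $H^{jk}_{T_0-t}(x_t,\gamma^k_t)$. By \eqref{eq:H}, each sampling step adds a bounded martingale increment. By \eqref{eq:monotone}, each interaction adds an amount between $-C\bar p$ and $\log(1+C\delta)$, where $\delta$ is the inflow to regime $k$ divided by $|\gamma^k_t|$. With probability $1-o(1)$, all $d$ martingales stay within $\ell^{2/3}$ of zero on $[0,T_0]$. Work on this event and on \eqref{eq:initial}. Then
\begin{equation}\label{eq:growth}
z_t^k\ge z_s^k+(t-s)\lambda_k-O(\ell^{2/3})\qquad(0\le s\le t\le T_0).
\end{equation}
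Equality holds up to $O(\ell^{2/3})$ if $\delta\le1/\ell$ at every intervening step. If $s$ is the last time before $t$ with $\delta>1/\ell$, then $|\gamma^k_{s+1}|\le C\ell\max_{l\ne k}p_{lk}|\gamma^l_s|$. In that case, for some $l\ne k$,
\[
z^k_t\le z^l_s-a_{lk}\ell+(t-s)\lambda_k+O(\ell^{2/3}).
\]

Iterating backwards bounds $z_t^k$ along a regime path, where \eqref{eq:initial} counts as a jump from $i$ at time zero. Each jump costs at least $(1-\eta)\ell-O(\ell^{2/3})$, and $\lambda_j$ is the largest drift. Separating the paths with at most one jump, we find, up to $O(\ell^{2/3})$,
\begin{align*}
z_t^i&\le\max\big\{t\lambda_i,\ t\lambda_j-\tfrac32\ell\big\},\\
z_t^k&\le\max\big\{t\max(\lambda_i,\lambda_k)-a_{ik}\ell,\ t\lambda_j-\tfrac32\ell\big\}\qquad(k\ne i).
\end{align*}
To the same accuracy, \eqref{eq:growth} and $|\gamma_1^j|\ge p_{ij}/B$ give $z^i_t\ge t\lambda_i$ and $z_t^j\ge t\lambda_j-a_{ij}\ell$ for $t\ge1$.

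For $k\ne i,j$ we have $\max(\lambda_i,\lambda_k)\le\lambda_j-c_0I$ with a constant $c_0\in(0,1]$. Take $\eta<c_0/4$, and compare the upper and lower bounds. They show that $w_t(i)=1-o(1)$, and so $L_t=2-o(1)$, whenever
\[
tI\le\min(a_{ij},1+\eta)\ell-\ell^{3/4}.
\]
If $a_{ij}\le1+\eta$, they also show that $w_t(j)=1-o(1)$ whenever $tI\ge a_{ij}\ell+\ell^{3/4}$ and $t\le T_0$.

Since $L_t\le2$, this proves everything except the lower bound in \eqref{eq:crossing}. For that, note that $w_{t+1}(j)\le B^2(w_t(j)+\bar p)$. On its way from $o(1)$ to $1-o(1)$, the weight $w_t(j)$ must therefore visit $[1/(4B^2),1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:risk}]
\emph{Upper bound.} Let $p\in\mathcal B$, and split time into sojourns of the regime. Switches from $i$ to $j$ have frequency $\eps\mu_iq_{ij}$. Switches adjacent to a sojourn of length at most $T_0$ have frequency $O(\eps^2T_0)$, so the $T_0$ steps following them contribute $O(\eps^2T_0^2)$. Apply Lemma~\ref{lem:delay} to the first $T_0$ steps after every other switch, and Lemma~\ref{lem:alarm} to the remainder of each sojourn. The error terms $\Delta$ contribute $O(\bar p^{\,3/2}+\eps\bar p^{\,3/4})=o(\eps)$. This proves the upper bound.

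\emph{Delay.} Let $p$ be any matrix with $R_n(p)=o(1)$ and all $a_{kl}\ge1-\eta$. The event $\{k_t=i,\,U_t\le1\}$ has long-run frequency at least $\mu_i-4R_n(p)$. Given this event and the past, the regime stays at $i$ for $T_0$ steps and then at $j$ for $T_0$ steps with probability $(1-o(1))\eps q_{ij}$. The resulting windows after the switches are disjoint. Lemma~\ref{lem:delay} gives
\begin{equation}\label{eq:lowerdelay}
R_n(p)\ge(2-o(1))\,\eps\ell\sum_{i\ne j}\mu_iq_{ij}\frac{\min(a_{ij},1+\eta)}{I^n_{ji}}.
\end{equation}
This proves the lower bound on $\mathcal B$, and hence \eqref{eq:bayes}. In particular, every matrix has $R_n(p)\ge R_*\ge\eps$.

\emph{False alarms.} Let $p$ be arbitrary. We may assume that $R_n(p)$ is below a small constant. If $k_t=k_{t+1}=i$, then either $U_t>1$ or $w_{t+1}(j)\ge cp_{ij}$. Hence $R_n(p)\ge cp_{ij}^2$, so $\bar p$ is small.

Put $m=\lfloor1/\eps\rfloor$. From $\{k_t=i,\,U_t\le1\}$, the regime stays at $i$ for $T_0+m$ steps with probability at least $c$. Apply Lemma~\ref{lem:alarm} to the last $m$ of these steps and average over $t$. Each time is counted at most $m$ times, so
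\[
p_{ij}^{\alpha_{ij}}\le C\big(R_n(p)+\bar p^{\,3/2}+\eps\big).
\]
For the largest off-diagonal entry, this gives $\bar p\le CR_n(p)$. Substituting back gives $F_n(p)\le CR_n(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The statements about $\kappa$, $\alpha_n$ and $\alpha_{ij}I^n_{ji}$ follow from Theorem~\ref{th:exponents}, after enlarging $n_0$.

We have $F_n(p^\eps)\asymp\eps^{\alpha_n}$ and $D_n(p^\eps)\asymp\eps\ell$. Also $D_n(p^\eps)/R_*\to1$ if $n\to\infty$. Since
\[
\frac{\eps^{\alpha_n}}{\eps\ell}=\exp\big((1-\alpha_n)\ell-\log\ell\big),
\]
Theorem~\ref{th:risk} gives (a).

The matrix $p_{ij}=\eps^{1/\alpha_{ij}}$ lies in $\mathcal B$ and has $F_n(p)=O(\eps)$. Its risk is therefore the right-hand side of \eqref{eq:optimum}. Conversely, suppose $R_n(p)=O(\eps\ell)$. Then $R_n\ge cF_n$ forces $a_{ij}\ge1/\alpha_{ij}-o(1)$ for all $i\neq j$, so \eqref{eq:lowerdelay} applies. Since $1/\alpha_{ij}\le1+\eta/2$, it gives the lower bound in \eqref{eq:optimum}, with asymptotic equality only if every $a_{ij}-1/\alpha_{ij}\to0$. This proves (b) and (c).
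\end{proof}

\section{Proof of Theorem~\ref{th:gradient}}\label{app:gradient}
Expanding \eqref{eq:dimmpf} assigns a weight to each sequence of particle indices. Let $\hat S$ be the normalised law of these sequences, which is the backward particle measure of \cite{DDS}. It is a Markov chain in reversed time, with transitions from $b$ to $b'$ proportional to
\begin{equation}\label{eq:backward}
W^{b'}_{t-1}\,p_{k^{b'}k^b}\,M_{k^b}(x^b_t\mid x^{b'}_{t-1}).
\end{equation}
Relabel time so that the present is $T=2T_0$, and let $\omega$ be the regime path of a sequence. Differentiation gives
\[
g_{ij,T}=\operatorname{Cov}_{\hat S}\big(\psi(\omega_T),\ \mathsf s(\omega)\big),\qquad\psi(k)=2\big(w_T(k)-\one\{k=k_T\}\big).
\]
Here $\mathsf s(\omega)$ is the number of transitions $i\to j$, minus $p_{ij}/p_{ii}$ times the number of transitions $i\to i$. We split $\mathsf s$ into its parts before and after time zero.

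\emph{Step 1: the masses of regime paths.} Normalise the total weight at time zero to one. For a path $\omega$ on $[0,T]$, let $J(\omega)$ be its number of jumps and $\hat\Gamma(\omega)$ its total weight at time $T$. Let $P_\omega$ be the density of $y_{1:T}$ given $\omega$ and $x_0$.

Restricted to $\omega$, recursion \eqref{eq:dimmpf} is importance sampling in which the normalised predictive density and the proposal both lie in $[1/B,B]$. Condition on the data and on the past at time zero. As in the proof of Lemma~\ref{lem:key}, $\hat\Gamma(\omega)$ divided by its mean is a product of $T$ averages of $n$ conditionally i.i.d.\ variables, each with mean one and bounded above and below. Its moments of order $\pm q$ are thus at most $e^{C_qT/n}$. The mean of $\hat\Gamma(\omega)$ is comparable to $w_0(\omega_0)P_\omega\prod_tp_{\omega_{t-1}\omega_t}$.

Take $q=16/\eta$, and $n_0$ so large that $e^{C_qT/n}\le1/\eps$. There are at most $d(dT)^J$ paths with $J$ jumps. By Markov's inequality and $p\in\mathcal B$, with probability at least $1-\eps^5$,
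\begin{equation}\label{eq:good}
\eps^{2\eta(J(\omega)+1)}\le\frac{\hat\Gamma(\omega)}{w_0(\omega_0)\,\eps^{J(\omega)}P_\omega}\le\eps^{-2\eta(J(\omega)+1)}\qquad\text{for all }\omega.
\end{equation}
The kernel \eqref{eq:backward} has Dobrushin coefficient at most $1-c\eps^{1+\eta}$. Hence the conditional mean of the accumulated score, given the particle index at any time, has oscillation at most $\eps^{-2}$. In particular $|g_{ij,T}|\le C\eps^{-2}$, so failure of \eqref{eq:good} is negligible. Expectations involving $\hat\Gamma$ are from now on restricted to \eqref{eq:good}.

Let $\operatorname{dist}$ denote Hamming distance on $[1,T]$. Split two paths at all their jump times. On each segment, the conditional density of the data is comparable to that of a frozen regime. By \eqref{eq:A} with $n=\infty$, for $b\in\{1/2,\beta\}$,
\begin{equation}\label{eq:chernoff}
\int P_\omega^{\,b}P_{\omega'}^{\,1-b}\le C^{1+J(\omega)+J(\omega')}\varrho^{\operatorname{dist}(\omega,\omega')}.
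\end{equation}
Let $\omega^*$ be the true path, with $J^*$ jumps, and put $X(\omega)=\hat\Gamma(\omega)/\hat\Gamma(\omega^*)$. Given $\omega^*$ and the past at time zero, \eqref{eq:good} and \eqref{eq:chernoff} yield
\begin{equation}\label{eq:peierls}
\E X(\omega)^\beta\le\Big(\frac{w_0(\omega_0)}{w_0(\omega_0^*)}\Big)^{\beta}\eps^{\beta(J-J^*)-2\eta(J+J^*+2)}\varrho^{\operatorname{dist}(\omega,\omega^*)},
\end{equation}
where $J=J(\omega)$. For any set $\mathcal A$ of paths, $\hat S(\mathcal A)\le\min(1,\sum_{\mathcal A}X)\le\sum_{\mathcal A}X^\beta$.

\emph{Step 2: the score before time zero.} We have $\PP(J^*\ge5)\le\eps^4$. For $J^*\le4$, summing \eqref{eq:peierls} with $U_0\le\eps^{-2}$ gives
\[
\E\,\hat S\big(\operatorname{dist}(\omega,\omega^*)\ge T/4\big)\le\eps^{-5}\varrho^{T/4}\le\eps^4
\]
when $A$ is large.

Write the covariance as half the mean of a product of differences, using two independent draws from $\hat S$. When the draws are in the same regime, their joint backward kernel dominates $c$ times a symmetric law, by \eqref{eq:backward}. At each such time, realise this component by a coin with success probability $c$. After a success, the difference of the two scores before time zero has conditional mean zero. The probability of $T/2$ tosses without a success is at most $(1-c)^{T/2}\le\eps^4$ for large $A$. Two paths within $T/4$ of $\omega^*$ agree at $T/2$ times or more. By the oscillation bound, the score before time zero contributes $O(\eps^2)$ to $\E g_{ij,T}$.

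\emph{Step 3: the score after time zero.} Its covariance with $\psi$ is at most $CT\min(U_T,1)$ in absolute value. Let $E_{lk}$ be the event that the true regime equals $l$ on $[-T_0,T_0]$, jumps at most once in $(T_0,T]$, and ends at $k$. Outside these events there are two possibilities. Either there are two or more jumps in $[-T_0,T]$, or there is one jump and Lemma~\ref{lem:settle} applies at time $T$. Together they contribute $O(\eps^2T^3+\eps T^2\bar p^{\,\beta})=o(\eps)$.

On $E_{lk}$, call $\omega$ \emph{simple} if $\omega_0=l$ and $J(\omega)\le1$. Let $Q$ be the minimum of one and the sum of $X(\omega)$ over the other paths. Such a path is of one of three types:
\begin{itemize}
\item it has at least two jumps;
\item it has one jump and $\omega_0\ne l$, so that the first factor in \eqref{eq:peierls} has mean $O(\bar p^{\,\beta})$ by Lemma~\ref{lem:settle};
\item it is constant, at distance at least $T/2$ from $\omega^*$.
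\end{itemize}
Given the true regimes, \eqref{eq:peierls} therefore shows that $\E Q\le\eps^{\beta(2-J^*)-11\eta}$. Since $\PP(J^*=1)=O(\eps T)$, we obtain $\E[Q;E_{lk}]\le\eps^{4/3}$.

On a simple path, the score after time zero is $\one\{l=i,\ \omega_T=j\}+O(\bar pT)$. The remainder contributes $O(\bar pT\,\E\min(U_T,1))=o(\eps)$. Writing $w=w_T$, we conclude that
\begin{equation}\label{eq:reduced}
\E g_{ij,T}=\sum_k\E[\Phi_k;E_{ik}]+o(\eps),
\end{equation}
where
\[
\Phi_k=2w(j)\big(w(j)-\one\{k=j\}+w(k)-\|w\|_2^2\big).
\]

\emph{Step 4: third regimes are negligible.} Write $\bar u_k=\min(w(k)/w(i),1)$. We show that, for $k\ne i,j$,
\begin{equation}\label{eq:third}
\E[w(j);E_{ik}]=o(\eps),\qquad\E[\bar u_j\bar u_k;E_{ii}]=o(\eps).
\end{equation}
Put $c_1=1/(8\log B)$. Call a simple path with one jump \emph{old} if it spends at least $c_1\ell$ steps in its final regime. By \eqref{eq:good}, the remaining simple paths with one jump have total weight at most
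\[
dT\eps^{1-6\eta}B^{2c_1\ell}\le\sqrt\eps
\]
times that of the constant path $i$.

On $E_{ik}$, old paths ending at $j$ are at distance at least $c_1\ell$ from $\omega^*$. By \eqref{eq:peierls},
\[
\E[w(j);E_{ik}]\le\eps^{4/3}+C\eps T\big(\sqrt\eps+T\eps^{-8\eta}\varrho^{c_1\ell}\big),
\]
which is $o(\eps)$ for small $\eta$.

On $E_{ii}$, let $X_j$ be the sum of $X(\omega)$ over old paths ending at $j$. Then $\bar u_j\le X_j+\sqrt\eps+Q$, and likewise for $k$. Hence
\[
\bar u_j\bar u_k\le\sqrt{X_jX_k}+\sqrt\eps\,(\bar u_j+\bar u_k)+2Q .
\]
By \eqref{eq:good} and \eqref{eq:chernoff} with $b=1/2$, the first term has mean at most $CT^2\eps^{1-6\eta}\varrho^{c_1\ell}=o(\eps)$. The second has mean $O(\sqrt\eps\,\bar p^{\,\beta})=o(\eps)$ by Lemma~\ref{lem:settle}. This proves \eqref{eq:third}.

\emph{Step 5: conclusion.} For $k\ne i,j$ we have $|\Phi_k|\le4w(j)$, so these terms of \eqref{eq:reduced} are $o(\eps)$.

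For $k=j$ we have $\Phi_j=-2w(j)L_T$. Average over the present time. Apart from an error $O(\eps^2T^2)$ from close pairs of switches, each switch from $i$ to $j$ contributes $-2$ times the sum in \eqref{eq:crossing}. The time average therefore lies between $-o(\eps\ell)$ and $-c\eps$.

For $k=i$ we have
\[
\Phi_i=2w(j)\Big(w(j)(1-w(j))+w(i)(1-w(i))-\sum_{l\ne i,j}w(l)^2\Big).
\]
With $\Xi=\sum_{l\ne i,j}\bar u_j\bar u_l$, this gives
\[
c\,\one\{K^{-1}\le u_{j,T}\le K\}-C\,\Xi\ \le\ \Phi_i\ \le\ 4\bar u_j^2+2\,\Xi .
\]
For the lower bound, note that on the indicated event either $\Xi\ge1/K$, or both $w(i)$ and $w(j)$ are at least $c$. Now use \eqref{eq:third}, and apply Lemma~\ref{lem:alarm} to each sojourn in $i$. The time average of $\E[\Phi_i;E_{ii}]$ lies between $cp_{ij}^{\alpha_{ij}}-o(\eps)$ and $Cp_{ij}^{\alpha_{ij}}+o(\eps)$. This proves \eqref{eq:gradient}.

Every $p\in\mathcal T$ has $a_{ij}=1/\alpha_{ij}+o(1)$ and $F_n(p)=o(\eps\ell)$. Hence $\mathcal T\subset\mathcal B$, and by Theorem~\ref{th:risk} its elements attain \eqref{eq:optimum}. (The proof of \eqref{eq:optimum} did not use Assumption~\ref{as:3}.) By \eqref{eq:gradient}, a coordinate at or below the lower end of its interval in $\mathcal T$ has $\dot\theta_{ij}\ge c\eps/2$. A coordinate at or above the upper end has $\dot\theta_{ij}\le-\chi(\eps)$. So each coordinate enters its interval in finite time and remains there, and the solution never leaves $\mathcal B$. \qed

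\begin{thebibliography}{99}\small
\bibitem{MI} S. McGinnity, G. Irwin, Multiple model bootstrap filter for maneuvering target tracking, IEEE Trans. Aerosp. Electron. Syst. 36 (2000).
\bibitem{BD} Y. Boers, J. Driessen, Interacting multiple model particle filter, IEE Proc. Radar Sonar Navig. 150 (2003).
\bibitem{BB} H. Blom, E. Bloem, Exact Bayesian and particle filtering of stochastic hybrid systems, IEEE Trans. Aerosp. Electron. Syst. 43 (2007).
\bibitem{JRB} R. Jonschkowski, D. Rastogi, O. Brock, Differentiable particle filters: end-to-end learning with algorithmic priors, Robotics: Science and Systems, 2018.
\bibitem{KHL} P. Karkus, D. Hsu, W. S. Lee, Particle filter networks with application to visual localization, Conference on Robot Learning, 2018.
\bibitem{Wa} M. Wainwright, Estimating the ``wrong'' graphical model: benefits in the computation-limited setting, J. Mach. Learn. Res. 7 (2006).
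\bibitem{Brady} J.-J. Brady, Y. Luo, W. Wang, V. Elvira, Y. Li, Differentiable interacting multiple model particle filtering, arXiv:2410.00620 (2024).
\bibitem{DM} P. Del Moral, Feynman--Kac Formulae, Springer, 2004.
\bibitem{Kantas} N. Kantas, A. Doucet, S. Singh, J. Maciejowski, N. Chopin, On particle methods for parameter estimation in state-space models, Statist. Sci. 30 (2015).
\bibitem{KZ} R. Khasminskii, O. Zeitouni, Asymptotic filtering for finite state Markov chains, Stochastic Process. Appl. 63 (1996).
\bibitem{Go} G. Golubev, On filtering for a hidden Markov chain under square performance criterion, Probl. Inf. Transm. 36 (2000).
\bibitem{FT} C.-D. Fuh, A. Tartakovsky, Asymptotic Bayesian theory of quickest change detection for hidden Markov models, arXiv:1607.00624 (2016).
\bibitem{CM} A. Cooper, S. Meyn, Quickest change detection using mismatched CUSUM, preprint (2024).
\bibitem{PDS} G. Poyiadjis, A. Doucet, S. Singh, Particle approximations of the score and observed information matrix in state space models with application to parameter estimation, Biometrika 98 (2011).
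\bibitem{SW} A. \'Scibior, F. Wood, Differentiable particle filtering without modifying the forward pass, arXiv:2106.10314 (2021).
\bibitem{BDD} J. B\'erard, P. Del Moral, A. Doucet, A lognormal central limit theorem for particle approximations of normalizing constants, Electron. J. Probab. 19 (2014).
\bibitem{WL} N. Whiteley, A. Lee, Twisted particle filters, Ann. Statist. 42 (2014).
\bibitem{KLSV} J. Karjalainen, A. Lee, S. Singh, M. Vihola, On the forgetting of particle filters, arXiv:2309.08517 (2023).
\bibitem{DDS} P. Del Moral, A. Doucet, S. Singh, A backward particle interpretation of Feynman--Kac formulae, ESAIM Math. Model. Numer. Anal. 44 (2010).
\end{thebibliography}
\end{document}
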